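# Dynamic Pricing Without Knowing Whether Inventory Binds: Instance-Optimal Regret at Every Inventory Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller has a finite stock, a finite season and an unknown demand function. In a market of size $n$, the worst-case revenue loss is of order $\sqrt n$. We study the loss at each individual demand function and inventory level. We construct one policy whose loss, at every regular bi-Lipschitz demand function, is at most a constant times the sum of two explicit terms. The first is the cost of random demand. The second is the cost of establishing that the inventory constraint binds. Under a curvature condition that covers smooth and rough demand functions, every policy with the optimal worst-case rate loses a constant multiple of this sum at the same demand function. For smooth demand and shadow price $\nu\ge0$, the optimal loss is of order $\log(2+n\nu^4)/(\nu^2+n^{-1/2})$, uniformly in $\nu$. With no smoothness at all, a binding constraint lets the uninformed seller attain the same regret exponent as an optimal seller who knows the demand function.

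**Keywords:** Revenue management, pricing, learning, value of information, instance optimality, phase transition.

## 1 Introduction

Besbes and Zeevi (2009) asked how much revenue a seller loses, in the model of Gallego and van Ryzin (1994), by not knowing the demand function. They and their successors answered in worst-case terms: in a market of size $n$ the loss, or *regret*, is of order $\sqrt n$.

This leaves much of the question open. The lower bound of Besbes and Zeevi involves no learning, since it applies equally to an informed seller. Lower bounds that do involve learning, such as that of Ao et al. (2026), use instances in which the stock never runs out. Neither says what ignorance costs a seller whose stock is scarce.

We show that the answer depends on the shadow price of inventory and on how quickly marginal revenue changes near the optimal sales rate. From these we define two quantities, $\Psi_n$ and $\Xi_n$, in (2) below. The contributions are as follows.

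i.) One policy has regret at most $C(\Psi_n+\Xi_n)$ at every demand function in the class of Besbes and Zeevi, for every market size (Proposition 3). No differentiability is assumed. The bound is always $O(\sqrt n)$, with no logarithmic factor.

ii.) Under a curvature condition, no policy with worst-case regret $O(\sqrt n)$ improves on this bound by more than a constant factor, even at a single demand function (Theorem 1).

iii.) For smooth demand, this determines the whole transition from regret $\log n$ to regret $\sqrt n$. It follows an inverse-square law in the shadow price, with a critical window of width $n^{-1/4}$ (Corollary 1).

iv.) Whenever the shadow price is positive, the uninformed regret is bounded, up to a constant factor and an additive $O(\log n)$, by the sum of the informed regrets in markets of sizes $1,2,4,\dots,n$. The two sellers therefore have the same regret exponent (Corollary 2). Every exponent in $[0,1/2]$ occurs.

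**The remainder of the paper.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 treats a seller who knows that inventory binds, and Section 5 removes that knowledge. Section 6 gives examples and states the limits of the results. Appendix A proves the main results and Appendix B the lemmas.

## 2 Related Literature

**Unknown demand.** Besbes and Zeevi (2009) obtain regret $n^{3/4}$, up to logarithms, over the class used here. Wang et al. (2014) obtain $\sqrt n(\log n)^{4.5}$ for smooth, strongly concave revenue by testing grids on shrinking intervals. Lei et al. (2014) reach $\sqrt n$ by bisection, under their own regularity conditions. Square-root rates, up to smaller factors, hold in several related models; see Babaioff et al. (2015), Chen et al. (2019), Chen and Gallego (2022) and Ao et al. (2026). Logarithmic or polylogarithmic rates are known under parametric structure (Broder and Rusmevichientong 2012, den Boer and Zwart 2015) or with finitely many actions (Sankararaman and Slivkins 2021).

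**Known demand.** For smooth demand and a binding constraint, Jasin (2014) obtains regret $O(\log n)$, and Wang and Wang (2022) show that this order cannot be improved. Besbes et al. (2022) find a spectrum of polynomial rates in resource allocation with known distributions. Propositions 1 and 2 give such a spectrum for pricing, attained without knowing the demand function.

**Related work in other disciplines.** Algorithm 1 joins the procedure of Robbins and Monro (1951) to a linear inventory correction in the spirit of Jasin (2014). Lai and Robbins (1979) showed that the former has logarithmic cumulative squared error. Algorithm 2 draws on the shrinking grids of Wang et al. (2014), the use of convexity in Agarwal et al. (2013), and the confidence levels of Auer and Ortner (2010). Proposition 4 is a change-of-measure argument in the tradition of Lai and Robbins (1985). As in Broder and Rusmevichientong (2012), its alternative agrees with the truth at the optimal price. Bu et al. (2022) found an inverse-square law in a different problem, linear demand with offline data and no inventory constraint. Like them, we define instance optimality relative to policies with a good worst case.

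## 3 Problem Formulation

**Model primitives and basic assumptions.** Prices lie in $[\underline p,\overline p]\subset(0,\infty)$, and a further price $p_\infty$ shuts off demand. The class $\mathcal L=\mathcal L(M,\underline K,\overline K)$ consists of the demand functions satisfying the following.

**Assumption 1.** The function $\lambda:[\underline p,\overline p]\to[0,M]$ is decreasing, and
$$\underline K|p-p'|\le|\lambda(p)-\lambda(p')|\le\overline K|p-p'|\quad\text{for all }p,p'.$$
The revenue rate $r(\mu)=\mu\lambda^{-1}(\mu)$ is concave on $\Lambda=[\lambda(\overline p),\lambda(\underline p)]$.

This is the nonparametric class of Besbes and Zeevi, with $\lambda$ invertible on the whole price interval. Their minimum revenue condition follows from the lower slope bound.

We absorb the season length into $\lambda$ and stretch time by the market size $n$. The season is then $[0,n]$, the stock is $nx$, and sales occur with intensity $\mu_t=\lambda(p(t))$. A policy is non-anticipating, may be randomized, and posts $p_\infty$ once the stock is gone. Its expected revenue is $J_n^\pi(\lambda)$.

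Unless stated otherwise, positive constants $C,c$, and those implicit in $\asymp$, depend only on $\underline p,\overline p,M,\underline K,\overline K$ and a compact subinterval of $(0,\infty)$ containing $x$.

**The benchmark and the regret.** Let $p^u$ be the largest maximizer of $p\lambda(p)$, and let $p^c$ minimize $|\lambda(p)-x|$. Put
$$p^D=\max\{p^u,p^c\},\qquad x^*=\lambda(p^D),\qquad \Phi=p^D\min\{x^*,x\}.$$
By Besbes and Zeevi (2009, Lemma 1), the deterministic relaxation has value $n\Phi$, and no policy earns more in expectation. Define
$$\mathcal R_n^\pi(\lambda)=n\Phi-J_n^\pi(\lambda),\qquad \mathcal R_n^*(\lambda)=\inf_\pi\mathcal R_n^\pi(\lambda).\tag{1}$$
Thus $\mathcal R_n^*$ is the regret of an optimal informed seller. Dividing by $n\Phi\asymp n$ gives the relative regret of Besbes and Zeevi.

**Two measures of difficulty.** If $x^*=x$ lies in the interior of $\Lambda$, the *shadow price* is
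$$\nu=\tfrac12\big(r'(x-)+r'(x+)^+\big).$$
In all other cases put $\nu=0$. When $x^*$ is interior, $\nu\in[0,\overline p]$ is a supergradient of $r$ at $x^*$.

For $u>0$, let $w_\pm(u)$ be the largest $h\ge0$ such that $x^*\pm h\in\Lambda$ and $|r'-\nu|\le u$ almost everywhere between $x^*$ and $x^*\pm h$. This is how far the sales rate can move before marginal revenue changes by more than $u$. Put $w=\min\{w_+,w_-\}$ and $W=\max\{w_+,w_-\}$, and define
$$\Psi_n=\int_0^\nu\frac{du}{w(u)+n^{-1/2}},\qquad \Xi_n=\frac{\log(2+\sqrt n\,\Delta)}{\Delta+n^{-1/2}},\qquad\text{where }\Delta=\nu\,w(\nu/2).\tag{2}$$
The number $\Delta$ measures, in revenue per period, how firmly the constraint binds. We always have $\Psi_n\le C\sqrt n$ and $c\log n\le\Xi_n\le C\sqrt n$.

## 4 Main Results: Inventory Known to Bind

### 4.1 A pacing algorithm

Let $\varrho=\lceil\overline K/\underline K\rceil$, and let $\Pi$ be the projection onto $[\underline p,\overline p]$. To *apply* a number $p_t\in\mathbb R$ means to post $\Pi p_t$ for one unit period, observe the demand $D_t$, and record
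$$X_t=D_t-x-\underline K(p_t-\Pi p_t).$$
Both algorithms below switch to $p_\infty$ if the stock runs out.

**Algorithm 1 (horizon $N$).**

**Step 1. Initialization.** Set $\hat p_1=\overline p$ and $H=\lceil N/2\rceil$.

**Step 2. Learning.** For $t=1,\dots,H$, apply $p_t=\hat p_t$ and set
$$\hat p_{t+1}=\hat p_t+\frac{X_t}{\underline K(t+\varrho)}.$$

**Step 3. Clearing.** For $t=H+1,\dots,N$, apply
$$p_t=\hat p_{H+1}+\frac{X_1+\dots+X_{t-1}}{\underline K(N+1-t+\varrho)}.$$

**Intuition.** A pricing error changes revenue at first order, but it also changes the remaining stock. If the stock is eventually cleared, the two effects cancel and only the curvature of $r$ causes a loss. Estimation produces an error of order $t^{-1/2}$ after $t$ periods. Clearing produces one of order $s^{-1/2}$ when $s$ periods remain. An informed seller avoids the first error but not the second.

### 4.2 Performance analysis

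**Proposition 1.** *Let $\lambda\in\mathcal L$, with $x^*=x$ interior to $\Lambda$. Algorithm 1 with $N=n$ satisfies*
$$\mathcal R_n^\pi(\lambda)\le C\int_0^1\frac{du}{w(u)+n^{-1/2}}.\tag{3}$$

For $\nu>0$, monotonicity of $w$ bounds the integral by $(1+1/\nu)\Psi_n$. The next result shows how little an informed seller can improve on this.

**Proposition 2.** *Let $\lambda\in\mathcal L$ and $\nu>0$. For all $n\ge1$,*
$$\mathcal R_n^*(\lambda)\ge c\int_0^\nu\frac{du}{W(u)+n^{-1/2}}-C,\tag{4}$$
$$\sum_{k\ge0:\,2^k\le n}\mathcal R_{2^k}^*(\lambda)\ge c\,\Psi_n-C.\tag{5}$$

Suppose that $W\asymp w$ and that $\nu$ is bounded away from zero. Then Algorithm 1 has regret $O(1+\mathcal R_n^*)$. Up to a constant factor, knowing that inventory binds is as good as knowing the whole demand function.

## 5 Main Results: The General Case

### 5.1 The proposed method

A *plan* is a finite sequence of prices $(a_1,\dots,a_k)$. Playing it once means posting each price for one period. Its value is
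$$V=\frac1k\sum_l a_l\lambda(a_l)-\overline p\Big(\frac1k\sum_l\lambda(a_l)-x\Big)^+.\tag{6}$$
A single price is a plan of length one. For a sufficiently large constant $C_0\ge2$, set
$$\epsilon_i=2^{1-i}\,\overline pM,\qquad m_i=\big\lceil C_0\epsilon_i^{-2}\log(2+\sqrt n\,\epsilon_i)\big\rceil,$$
$$\kappa=\big\lceil72\varrho^2(1+\overline K\overline p/x)\big\rceil,\qquad\kappa'=19\varrho^2\kappa.$$

**Algorithm 2: $\pi^\circ$.**

**Step 1. Initialization.** Set $I_0=[\underline p,\overline p]$ and the incumbent price $b_0=\overline p$.

**Step 2. Screening.** For phases $j=0,1,\dots$, while time remains:

(a) Place $\kappa+1$ equally spaced grid prices on $I_j$, including its endpoints. Define the probe
$$q_j=\max\{\underline p,\ \min I_j-18\varrho|I_j|\}.$$
Activate $b_j$ and every grid price $z$. For every $z$, also activate the *mixed plan* consisting of one period at $q_j$ and $\kappa'$ periods at $z$.

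(b) For rounds $i=0,\dots,j$, play each active plan $m_i$ times. Estimate its demand rates by the sample means $\hat\lambda$ from these plays, and compute $\hat V$ from (6). Deactivate the plans with $\hat V<\hat V(b_j)-3\epsilon_i$.

(c) Let $b_{j+1}$ be the active single price with the largest $\hat V$ in round $j$. Take the convex hull of the active single prices, widen it by $|I_j|/\kappa$ on each side, and intersect it with $I_j$. Call the result $I_{j+1}$.

(d) Go to Step 3 if some mixed plan played in round $j$ gave
$$\hat\lambda(q_j)\ge x\qquad\text{and}\qquad q_j\hat\lambda(q_j)>\hat V(b_{j+1})+3\epsilon_j.$$

**Step 3. Pacing.** Run Algorithm 1 on the remaining periods, with the original rate $x$.

**Intuition.** A price whose revenue rate exceeds $\Phi$ proves that the constraint binds. Step 2 looks for such a price while it searches for $p^D$. The probe sells too quickly to be used alone, so it is paired with a high price that saves stock at little cost. The rounds remove very bad plans early. If no such proof is found, the search continues to the end of the season.

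### 5.2 Performance analysis

**Proposition 3.** *For every $\lambda\in\mathcal L$ and $n\ge1$,*
$$\mathcal R_n^{\pi^\circ}(\lambda)\le C(\Psi_n+\Xi_n).$$
*In particular, $\sup_{\lambda\in\mathcal L}\mathcal R_n^{\pi^\circ}(\lambda)\le C\sqrt n$.*

### 5.3 Optimality at each demand function

The converse uses the following condition, for a constant $A\ge2$.

**Assumption 2.**

(i.) $\lambda\in\mathcal L(M-1/A,\ \underline K+1/A,\ \overline K-1/A)$.

(ii.) There is a continuous function $\psi$ with $\psi(1)=1$, $\psi(u)/u$ nondecreasing and $\psi(2u)\le A\psi(u)$, such that
$$\psi(u)/A\le w_\pm(u)\le A\psi(u)\qquad\text{for }0<u\le\overline p.$$

Part (i.) leaves room to perturb $\lambda$ within $\mathcal L$. When $x^*$ is away from the ends of $\Lambda$, part (ii.) holds with $\psi(u)=u$ for smooth, strongly concave $r$. It holds with $\psi(u)=u^{1/\beta}$ if $|r'(x^*+h)-\nu|\asymp|h|^\beta$ for some $\beta\in(0,1]$. Constants in the results that use Assumption 2 may depend on $A$.

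**Proposition 4.** *There is $c>0$ with the following property. Let $\lambda$ satisfy Assumption 2 with $\nu\le c$, and let $\sqrt n\le B\le cn$. Every policy whose regret is at most $B$ throughout $\mathcal L$ satisfies*
$$\mathcal R_n^\pi(\lambda)\ge c\,\frac{\log(2+n\Delta/B)}{\Delta+B/n}.$$

Fix $B_0\ge1$, at least as large as the worst-case constant in Proposition 3. Call a policy *rate-minimax* if its regret is at most $B_0\sqrt n$ throughout $\mathcal L$.

**Theorem 1.** *For all $n\ge n_0$ and all $\lambda$ satisfying Assumption 2,*
$$c(\Psi_n+\Xi_n)\ \le\ \inf_{\pi\text{ rate-minimax}}\mathcal R_n^\pi(\lambda)\ \le\ \mathcal R_n^{\pi^\circ}(\lambda)\ \le\ C(\Psi_n+\Xi_n).$$
*Here $c$ and $n_0$ may also depend on $B_0$.*

The infimum allows a different policy for each $\lambda$, designed with that $\lambda$ in mind. The single policy $\pi^\circ$ comes within a constant factor of all of them.

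## 6 Examples and Qualitative Insights

### 6.1 The transition from scarce to ample inventory

**Corollary 1.** *Let Assumption 2(i.) hold, let $1/A\le-r''\le A$, and let $x^*$ be at distance at least $1/A$ from the ends of $\Lambda$. For $n\ge n_0$, the best regret of a rate-minimax policy is of order*
$$\frac{\log(2+n\nu^4)}{\nu^2+n^{-1/2}},\tag{7}$$
*uniformly in $\nu\ge0$, while $\mathcal R_n^*\le C\log n$.*

For small $\nu$ and large $n$, (7) dominates the informed regret. It is then also the order of the value of information, that is, of the revenue gap to the optimal informed policy.

Besbes and Zeevi simulate $\lambda(p)=10-2p$ on $[0.1,4.5]$. For $x\in[2,8]$ we have $\nu=(5-x)^+$. Their two inventory levels lie in different regimes: the optimal regret has order $\log n$ at $x=3$ and $\sqrt n$ at $x=8$. The square-root rate sets in when $5-x$ falls to order $n^{-1/4}$.

### 6.2 Demand without smoothness

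**Corollary 2.** *Fix any $\lambda\in\mathcal L$ and $x$ with $\nu>0$. With constants that may depend on $\lambda$ and $x$,*
$$\mathcal R_n^{\pi^\circ}=O\Big(\log n+\sum_{2^k\le n}\mathcal R^*_{2^k}\Big),$$
*and hence*
$$\limsup_{n\to\infty}\frac{\log(1+\mathcal R_n^{\pi^\circ})}{\log n}=\limsup_{n\to\infty}\frac{\log(1+\mathcal R_n^*)}{\log n}.$$
*For each $\lambda\in\mathcal L$ and almost every $x$ with $\nu>0$, we have $\mathcal R_n^{\pi^\circ}=O(\log n)$.*

The table lists the orders that follow from Propositions 1–4.

| Revenue function near $x^*$ | Shadow price | Informed seller | Best rate-minimax policy |
|---|---|---|---|
| Smooth, strongly concave | $\nu>0$ fixed | $\log n$ | $\log n$ |
| Smooth, strongly concave | $n^{-1/4}\ll\nu\ll1$ | $\log n$ | $\nu^{-2}\log(n\nu^4)$ |
| Smooth, strongly concave | $0\le\nu\le n^{-1/4}$ | $O(\log n)$ | $\sqrt n$ |
| $\psi(u)=u^{1/\beta}$, $0<\beta<1$ | $\nu>0$ fixed | $n^{(1-\beta)/2}$ | $n^{(1-\beta)/2}$ |
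| Kink at $x$ | $\nu>0$ fixed | $\sqrt n$ | $\sqrt n$ |

### 6.3 Scope

The upper bound holds throughout $\mathcal L$. The matching lower bound uses Assumption 2, which excludes optimal prices at the boundary and revenue functions that are very lopsided or flatter than quadratic at $x^*$. We do not claim constant-factor optimality in those cases, although Corollary 2 still applies when $\nu>0$. The constants in Algorithm 2 were chosen for the proof and have not been tuned for practical use.

## A Proofs of Main Results

**Preliminaries and notation.** Suppose $x^*$ is interior to $\Lambda$. With $r(0)=0$, put
$$\ell(\mu)=r(x^*)+\nu(\mu-x^*)-r(\mu),\qquad U_u=[x^*-w_-(u),\,x^*+w_+(u)].$$
Integrating $|r'-\nu|$ by level sets gives
$$\ell(\mu)=\int_0^\infty\operatorname{dist}(\mu,U_u)\,du,\qquad\mu\in\Lambda.\tag{A-1}$$
Since $|r'|\le C$, the integrand vanishes for $u\ge C$. Also $r'(\mu)\le\lambda^{-1}(\mu)-\mu/\overline K$, so
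$$\ell(0)=x^*(p^D-\nu)\ge(x^*)^2/\overline K.$$
Let $Y\ge0$ be $nx$ minus total sales. Because $\nu(x-x^*)=0$, every policy satisfies
$$\mathcal R_n^\pi=\mathbb E\int_0^n\ell(\mu_t)\,dt+\nu\,\mathbb EY.\tag{A-2}$$

For the upper bounds, $x^*$ is arbitrary, and we let the algorithms run as if the stock were unlimited. Write $P_t$ for the posted price in period $t$ and $\xi_t=D_t-\lambda(P_t)$. For a set $\mathcal T$ of periods, define
$$L(\mathcal T)=\sum_{t\in\mathcal T}(\Phi-P_tD_t)+\overline p\Big(\sum_{t\in\mathcal T}(D_t-x)\Big)^+.$$
This is subadditive over disjoint sets. Each request beyond the stock forfeits at most $\overline p$, so
$$\mathcal R_n^\pi\le\overline p+\mathbb E\,L(\{1,\dots,n\}).\tag{A-3}$$

For a plan put $g=\Phi-V$, and let $S(\epsilon)$ be the set of single prices with $g\le\epsilon$. Let $\theta\in\mathbb R$ be the unique solution of
$$\lambda(\Pi\theta)-\underline K(\theta-\Pi\theta)=x.$$
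Then $\Pi\theta=p^c$. The lemmas below are proved in Appendix B.

**Lemma 1.** *For every $\lambda\in\mathcal L$, Algorithm 1 satisfies*
$$\|p_t-\theta\|_3\le C\min\{t,N+1-t\}^{-1/2},\qquad\mathbb E|X_1+\dots+X_N|\le C.$$

**Lemma 2.** *Every plan has $g\le\epsilon_0$. On single prices, $g$ is nonnegative and $C$-Lipschitz. Moreover:*

(i.) *$S(\epsilon)$ is an interval containing $p^D$, and $|S(a\epsilon)|\le a\varrho|S(\epsilon)|$ for $a\ge1$.*

(ii.) *For every price $q$, $g(p^c)\le(\Phi-q\lambda(q))^++C(x-\lambda(q))^+$.*

### A.1 Proofs of the results in Section 4

**Proof of Proposition 1.** Let $L$ refer to a run of Algorithm 1 on $N\le n$ periods. For later use, note that Lemmas 1 and 2 give, for every $\lambda\in\mathcal L$,
$$\mathbb EL\le\sum_t\mathbb Eg(P_t)+\overline p\sqrt{MN}\le n\,g(p^c)+C\sqrt n.\tag{A-4}$$

Now let $x^*=x$ be interior, so that $\theta=p^c$. The definition of $\ell$ and $0\le\nu\le\overline p$ give
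$$\mathbb EL\le\sum_t\mathbb E\,\ell(\lambda(P_t))+\overline p\,\mathbb E\Big|\sum_t(D_t-x)\Big|.\tag{A-5}$$
Put $E_t=\overline K|p_t-\theta|$, so that $|\lambda(P_t)-x|\le E_t$. For $d\ge0$ we have $(E_t-d)^+\le\min\{E_t,E_t^3/d^2\}$. Lemma 1 therefore yields
$$\sum_t\mathbb E(E_t-d)^+\le C\sum_{k\le n}\min\{k^{-1/2},k^{-3/2}d^{-2}\}\le\frac{C}{d+n^{-1/2}}.\tag{A-6}$$
By (A-1), (A-6) and monotonicity of $w$, the first term of (A-5) is bounded by the right side of (3).

The distance from $\theta$ to either end of the price interval is at least $w(1)/\overline K$. Hence
$$\Big|\sum_t(D_t-x)\Big|\le\Big|\sum_tX_t\Big|+\sum_t(E_t-w(1))^+.$$
The integral in (3) is at least $1/(w(1)+n^{-1/2})\ge c$. Lemma 1 and (A-6) now show that
$$\mathbb EL\le C\int_0^1\frac{du}{w(u)+n^{-1/2}}\qquad\text{for all }N\le n.\tag{A-7}$$
The result follows from (A-3). ∎

**Proof of Proposition 2.** The proof bounds each level $u$ of (A-1) separately.

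*Step 1.* Fix any policy, and put
$$Q(u)=\mathbb E\int_0^n\operatorname{dist}(\mu_t,U_u)\,dt+\mathbb EY.$$
By (A-1), (A-2) and $\ell(0)\ge c$,
$$\mathcal R_n^\pi\ge c\int_0^\nu Q(u)\,du.\tag{A-8}$$

Represent sales as the points $(t,v)$ of a unit planar Poisson process with $0<v\le\mu_t$. For $1\le s\le n$, let $N_s$ count sales in $(n-s,n]$. Let $N_s^0$ count the points in that time interval with $0<v\le x$. Then
$$\mathbb E\big(\pm(N_s-N_s^0)\big)^+\le\mathbb E\int_{n-s}^n\big(\pm(\mu_t-x)\big)^+dt.\tag{A-9}$$
The variable $N_s^0$ is Poisson with mean $xs$ and independent of the history at time $n-s$. There is $c_0>0$ such that $\mathbb E|N_s^0-y|\ge c_0\sqrt s$ for every real $y$.

*Step 2.* The stock $N_s+Y$ is known at time $n-s$. So (A-9) gives
$$c_0\sqrt s\le\mathbb E|N_s^0-N_s-Y|\le sW(u)+Q(u).$$
If $W(u)\le c_0/2$, take $s=\min\{n,c_0^2/(4W(u)^2)\}$. Then
$$Q(u)\ge\frac{c_0\sqrt s}2\ge\frac{c}{W(u)+n^{-1/2}}.$$
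The remaining levels contribute at most $C$ to the integral in (4). With (A-8), this proves (4).

*Step 3.* Take $s=n$, so that $N_n+Y=nx$. Both $\mathbb E(nx-N_n^0)^+$ and $\mathbb E(N_n^0-nx)^+$ are at least $c_0\sqrt n/2$. By (A-9) they are at most $nw_+(u)+Q(u)$ and $nw_-(u)+Q(u)$, respectively. Thus $Q(u)\ge c_0\sqrt n/4$ whenever $w(u)\le c_0/(4\sqrt n)$. For every market size $m$, (A-8) gives
$$\mathcal R_m^*\ge c\int_0^\nu\sqrt m\,\mathbf 1\{w(u)\le c_0/(4\sqrt m)\}\,du.$$
Sum over $m=2^k\le n$. If $w(u)\le c_0/4$, the largest nonzero term in the summed integrand is at least $c/(w(u)+n^{-1/2})$. The other levels contribute at most $C$ to $\Psi_n$. This proves (5). ∎

### A.2 Proofs of the results in Section 5

**Proof of Proposition 3.** An estimate from round $i$ *fails* if $\overline p|\hat\lambda-\lambda|>\epsilon_i$. Let $\zeta$ be the largest value of $\overline p|\hat\lambda-\lambda|$ among failed estimates, with $\zeta=0$ if there are none.

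The value (6) is $\overline p$-Lipschitz in the rates, for the maximum norm. So every $\hat V$ and $q_j\hat\lambda(q_j)$ from round $i$ has error at most $\max\{\epsilon_i,\zeta\}$. Since $m_i\ge\epsilon_i^{-2}$, every phase that starts has
$$\epsilon_j\ge c/\sqrt n.\tag{A-10}$$

**Lemma 3.** (i.) *If nothing fails before phase $j$, then*
$$S(\epsilon_j)\subseteq I_j,\qquad|I_j|\le24\varrho|S(\epsilon_j)|,\qquad g(b_j)\le6\epsilon_j.$$

(ii.) *If Step 3 is entered and nothing has failed, then $g(p^c)=0$.*

(iii.) *There is $c_*\in(0,1)$ such that, if $\epsilon_j\le c_*\Delta$ and phases $0,\dots,j$ are completed without failure, then the test in Step 2(d) succeeds in phase $j$.*

**Lemma 4.** *We have $\mathbb E(\sqrt n\,\zeta)^4\le C$. The probability of a failure in phases $0,\dots,j$ is at most $C/(n\epsilon_j^2)$.*

*Step 1. Pathwise bounds.* Put $Z=\zeta\log(2+\sqrt n\,\zeta)$. Lemma 4 gives $\|Z\|_2\le C/\sqrt n$.

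Phases with $\epsilon_j\ge\zeta$ contain no failure. By (A-10) there are at most $C\log(2+\sqrt n\,\zeta)$ other phases. In each of them $g(b_{j+1})\le g(b_j)+2\zeta$, because the incumbent is never deactivated. With Lemma 3(i.), this gives
$$g(b_j)\le6\epsilon_j+CZ\qquad\text{for all }j.\tag{A-11}$$
A plan played in round $i\ge1$ survived round $i-1$, so it has $g\le C(\epsilon_i+Z)$. The same holds in round $0$, where $g\le\epsilon_0$.

Let $J$ be the last phase started and $\tau$ the duration of screening. Let $G$ be the sum, over completed plays, of the plan's length times its gap $g$. The function
$$\varphi(\epsilon)=\epsilon^{-1}\log(2+\sqrt n\,\epsilon)$$
is decreasing and satisfies $\varphi(2^k\epsilon)\le(k+1)2^{-k}\varphi(\epsilon)$. Each round has a bounded number of plans, each of bounded length. Summing over $i\le j\le J$ gives
$$G\le C\varphi(\epsilon_J)+CnZ,\qquad\tau\le C\varphi(\epsilon_J)^2.\tag{A-12}$$

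If the algorithm enters its pacing step, then
$$g(p^c)\le CZ.\tag{A-13}$$
For $\zeta=0$ this is Lemma 3(ii.). Otherwise $\zeta>\epsilon_J$, and the test gives
$$\lambda(q_J)\ge x-\zeta/\overline p,\qquad q_J\lambda(q_J)\ge V(b_{J+1})-2\zeta.$$
Now (A-13) follows from Lemma 2(ii.) and (A-11).

*Step 2. The uniform bound.* At most one play is cut short by the end of the season, and $\mathbb E|\sum_{t\le\tau}\xi_t|\le\sqrt{M\,\mathbb E\tau}$. Optional stopping and subadditivity of the positive part give
$$\mathbb E\,L(\{1,\dots,\tau\})\le\mathbb EG+C\sqrt{\mathbb E\tau}+C.\tag{A-14}$$
By (A-10) and (A-12), this is at most $C\sqrt n$. By (A-4) and (A-13), pacing contributes at most $Cn\,\mathbb EZ+C\sqrt n\le C\sqrt n$. So (A-3) bounds the regret by $C\sqrt n$. This proves the proposition when $\Delta\le n^{-1/2}$, since then $\Xi_n\asymp\sqrt n$.

*Step 3. The case $\Delta>n^{-1/2}$.* Let $j^*$ be the first index with $\epsilon_{j^*}\le c_*\Delta$, so that $\epsilon_{j^*}\asymp\Delta$. Let $F$ be the event of a failure in phases $0,\dots,j^*$. By Lemma 4, $\mathbb P(F)\le C/(n\Delta^2)$.

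Outside $F$, Lemma 3(iii.) gives $J\le j^*$, and hence $Z=0$. On $F$ we use $G\le C\sqrt n+CnZ$ and the Cauchy–Schwarz inequality. Therefore
$$\mathbb EG\le C\varphi(\epsilon_{j^*})+C\sqrt{n\,\mathbb P(F)}\le C\Xi_n,$$
$$\mathbb E\tau\le C\varphi(\epsilon_{j^*})^2+n\,\mathbb P(F)\le C\Xi_n^2.$$
By (A-14), screening contributes at most $C\Xi_n$.

Since $\nu>0$, (A-7) applies to the pacing step whether or not anything has failed. Its integral is at most
$$\Psi_n+\frac1{w(\nu/2)+n^{-1/2}}\le\Psi_n+C\Xi_n.$$
An application of (A-3) completes the proof. ∎

**Proof of Proposition 4.** We construct a demand function that is costly to distinguish from $\lambda$ and has a higher optimal price.

Put $\epsilon=\max\{\nu\psi(\nu),C_2B/n\}$, with $C_2$ chosen in Step 4. Define $u\ge\nu$ by $u\psi(u)=\epsilon$, and set $\eta=\psi(u)$. Then $\epsilon\asymp\Delta+B/n$. By the doubling condition, a small $c$ in the proposition makes $u,\eta,\epsilon$ as small as needed below. Assumption 2 keeps $x^*$ at a distance bounded below from both ends of $\Lambda$. The constants in Steps 1–3 do not depend on $C_2$.

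*Step 1. Curvature.* Write $h=\mu-x^*$. For $v\le\overline p$, (A-1) gives
$$\ell\ge v|h|/2\ \text{ if }|h|\ge2A\psi(v),\qquad\ell\le v|h|\ \text{ if }|h|\le\psi(v)/A.$$
Let $C_1=\max\{2A^4,(\overline p+1)M\}$. Taking in turn $v=6u$, $v=u|h|/(C_1\eta)$ and $v=AC_1u$, we obtain
$$\ell\ge3u|h|\ \text{ if }|h|\ge C_1\eta,\qquad\frac{u^2h^2}{2C_1\epsilon}\le\ell\le AC_1u|h|\ \text{ if }|h|\le C_1\eta.\tag{A-15}$$
Call the corresponding prices *outer* and *inner*. Both ends of the price interval are outer.

*Step 2. The alternative.* Define
$$\lambda_u(p)=\frac{x^*(p^D+u)}{p+u},\qquad\tilde\lambda=\min\{(1+\epsilon)\lambda,\ \lambda_u\}.$$
With $\mu=\lambda(p)$, direct calculation gives
$$(p+u)(\lambda_u(p)-\mu)=\ell(\mu)-(\nu+u)h,\qquad p\lambda_u(p)=\Phi+u(x^*-\lambda_u(p)).\tag{A-16}$$
At outer prices the first expression is at least $u|h|\ge C_1\epsilon$, so $\tilde\lambda=(1+\epsilon)\lambda$. At inner prices,
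$$|\tilde\lambda-\lambda|\le|\lambda_u-\lambda|\le Cu|h|.\tag{A-17}$$

We check that $\tilde\lambda\in\mathcal L$. Its inverse is the minimum of the two inverses. Its revenue function is therefore the minimum of a concave function and a linear one. Since $w_\pm>0$, we have $r'(x^*)=\nu$, and so $-\lambda'(p^D)=x^*/(p^D-\nu)$. At inner prices, $-\lambda_u'$ differs from this number by $O(u+\eta)$. The bounds on height and slope now follow from Assumption 2(i.).

*Step 3. The optimal price moves.* Take $p_1$ with $\lambda(p_1)=x^*-c_1\eta$. For small $c_1$, (A-17) gives $\tilde\lambda(p_1)=\lambda_u(p_1)$. Then (A-16) gives $p_1\tilde\lambda(p_1)\ge\Phi+c_2\epsilon$.

By (A-16), prices $p\le p^D$ earn at most $\Phi$ under $\tilde\lambda$. So the maximizer of $p\tilde\lambda(p)$ has demand rate below $x^*\le x$, and
$$\tilde\Phi=\max_pp\tilde\lambda(p)\ge\Phi+c_2\epsilon.$$
Let $\mathcal N=\{p:|\lambda(p)-x^*|\le c_3\eta\}$. For small $c_3$, (A-16) gives $p\tilde\lambda(p)\le\tilde\Phi-c_2\epsilon/2$ on $\mathcal N$. Outside $\mathcal N$, including at $p_\infty$, we have $\ell\ge c\epsilon$.

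Let $\mathcal E$ be the event that the price spends at least half the season in $\mathcal N$. By (A-2) and the guarantee at $\tilde\lambda$,
$$\mathbb P(\mathcal E^c)\le\frac{C\,\mathcal R_n^\pi(\lambda)}{n\epsilon},\qquad\tilde{\mathbb P}(\mathcal E)\le\frac{C_3B}{n\epsilon}.\tag{A-18}$$

*Step 4. Information.* The relative entropy between the two laws of the sales history is
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=\mathbb E\int_0^n k\big(\lambda(p(t)),\tilde\lambda(p(t))\big)\,dt,$$
where $k(a,b)=a\log(a/b)-a+b\le(a-b)^2/b$ and $k(0,0)=0$. The integrand is at most $M\epsilon^2$ at outer prices and $Cu^2h^2$ at inner ones. By (A-15), it is at most $C\epsilon\ell$ in both cases. The data processing inequality and (A-2) give
$$\mathbb P(\mathcal E)\log\frac1{\tilde{\mathbb P}(\mathcal E)}-\log2\le\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le C\epsilon\,\mathcal R_n^\pi(\lambda).$$

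Choose $C_2=16C_3$, so that $z=n\epsilon/(C_3B)\ge16$. If $\mathbb P(\mathcal E)\ge1/2$, the left side is at least $\frac14\log z$. Otherwise, (A-18) and $B\ge\sqrt n$ give $\mathcal R_n^\pi(\lambda)\ge cn\epsilon\ge cz^2/\epsilon$. In both cases $\mathcal R_n^\pi(\lambda)\ge c\,\epsilon^{-1}\log z$. Since $\log z\ge c\log(2+n\Delta/B)$, the claim follows. ∎

**Proof of Theorem 1.** The two upper inequalities follow from Proposition 3. Assumption 2 gives $W\le A^2w$, so (4) bounds every policy's regret below by $c\Psi_n-C$.

If $\nu$ is below the threshold of Proposition 4, that proposition with $B=B_0\sqrt n$ also gives the lower bound $c\Xi_n$. Otherwise $\Delta\ge c$, so $\Xi_n\le C\log n$. In that case $\Psi_n\ge c\log n$, because $w(u)\le Au$ for $u\le\min\{1,\overline p\}$. In both cases the regret is at least $c(\Psi_n+\Xi_n)-C$. Since $\Xi_n\ge c\log n$, the additive constant is absorbed for $n\ge n_0$. ∎

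### A.3 Proofs of the results in Section 6

**Proof of Corollary 1.** Assumption 2 holds with $\psi(u)=u$ and a larger $A$. Hence $\Delta\asymp\nu^2$ and $\Psi_n\le C\log n\le C\Xi_n$, and (7) follows from Theorem 1. An informed seller can run Algorithm 1 with $x^*$ in place of $x$. Proposition 1 then gives $\mathcal R_n^*\le C\log n$. ∎

**Proof of Corollary 2.** If $\Delta>0$, then $\Xi_n=O(\log n)$. If $\Delta=0$, then $w=0$ on $(0,\nu/2]$, so $\Psi_n\ge\nu\sqrt n/2$ and $\Xi_n=O(\Psi_n)$. Proposition 3 and (5) give the first display. The second follows because the sum has $O(\log n)$ terms and $\mathcal R_n^*\le\mathcal R_n^{\pi^\circ}$.

The monotone function $r'$ is differentiable almost everywhere. At such a point $x$, we have $w(u)\ge c_xu$ for small $u$. Thus $\Delta>0$ and $\Psi_n=O(\log n)$. ∎

## B Proofs of Auxiliary Results

**Proof of Lemma 1.** We use two facts. First, if $z_{t+1}=\alpha_tz_t+y_t$ with $\alpha_t\in[0,1]$, then
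$$|z_t|\le|z_1|+2\max_{s<t}|y_1+\dots+y_s|.\tag{B-1}$$
To see this for $z_t>0$, let $s<t$ be the last index with $z_s\le0$. Then $z_t\le y_s+\dots+y_{t-1}$. If there is no such index, then $z_t\le z_1+y_1+\dots+y_{t-1}$. The case $z_t<0$ is symmetric.

Second, the Burkholder and Doob inequalities give, for deterministic weights $\beta_t$,
$$\Big\|\max_s\Big|\sum_{t\le s}\beta_t\xi_t\Big|\Big\|_3\le C\Big(\sum_t\beta_t^2\Big)^{1/2}.\tag{B-2}$$

Put $e_t=p_t-\theta$. The slope bounds give $X_t=-\underline Ka_te_t+\xi_t$ with $a_t\in[1,\varrho]$. In the learning step, $z_t=(t+\varrho-1)(\hat p_t-\theta)$ satisfies
$$z_{t+1}=\frac{t+\varrho-a_t}{t+\varrho-1}\,z_t+\frac{\xi_t}{\underline K}.$$
By (B-1) and (B-2), $\|\hat p_t-\theta\|_3\le C/\sqrt t$ for $t\le H+1$. It follows that $\|X_1+\dots+X_H\|_3\le C\sqrt N$. So both $b=\hat p_{H+1}-\theta$ and $e_{H+1}$ have norm at most $C/\sqrt N$.

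In the clearing step put $k=N+1-t+\varrho$, and use the same formula to define $p_{N+1}$. Then
$$e_{t+1}=\frac{k-a_t}{k-1}\,e_t+\frac{\xi_t/\underline K-b}{k-1}.$$
By (B-1) and (B-2), for $H<t\le N+1$,
$$\|e_t\|_3\le\frac C{\sqrt N}\Big(1+\log\frac{N+\varrho}k\Big)+\frac C{\sqrt k}\le\frac C{\sqrt k}.$$
Finally, $X_1+\dots+X_N=\underline K\varrho\,(e_{N+1}-b)$, which has bounded norm. ∎

**Proof of Lemma 2.** We have $V\ge-\overline pM$ and $\Phi\le\overline pM$, so $g\le\epsilon_0$. The Lipschitz bound is immediate.

As a function of the rate, a single price has value $r(\mu)-\overline p(\mu-x)^+$. This is concave, with slope at most $-x/\overline K$ for $\mu>x$. It is therefore maximized at $x^*$, where it equals $\Phi$. So $g$ is convex in the rate, with minimum zero. The length of its sublevel set in rate space grows by a factor of at most $a$ when the level is multiplied by $a$. The slope bounds on $\lambda$ then give (i.).

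For (ii.), suppose $g(p^c)>0$. Then $p^u>p^c$, so $\lambda(p^c)\le x$ and $g(p^c)=\Phi-p^c\lambda(p^c)$. If $q\le p^c$, use that $p\lambda(p)$ is nondecreasing on $[\underline p,p^u]$. If $q>p^c$, use $\underline K(q-p^c)\le x-\lambda(q)$ and the Lipschitz continuity of $p\lambda(p)$. ∎

**Proof of Lemma 3.** (i.) The claims hold at $j=0$, since $S(\epsilon_0)=I_0$. Assume them at $j$, and suppose nothing fails in phase $j$.

Every plan with $g\le\epsilon_j$ survives all rounds. Every survivor has $g\le g(b_j)+5\epsilon_j\le11\epsilon_j$. Since $\kappa\ge48\varrho$, the mesh is at most $|S(\epsilon_j)|/2$. So $S(\epsilon_j)$ contains a grid price, and each of its points is within one mesh of a surviving grid price. Hence
$$S(\epsilon_j)\subseteq I_{j+1},\qquad\hat V(b_{j+1})\ge\Phi-2\epsilon_j,\qquad g(b_{j+1})\le3\epsilon_j=6\epsilon_{j+1}.$$
By Lemma 2(i.),
$$|I_{j+1}|\le|S(11\epsilon_j)|+|S(\epsilon_j)|\le24\varrho|S(\epsilon_{j+1})|.$$

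(ii.) The test and the bound on $\hat V(b_{j+1})$ give $q_j\lambda(q_j)>\Phi$. This forces $\lambda(q_j)>x$, because $V(q_j)\le\Phi$. Now apply Lemma 2(ii.).

(iii.) Write $\epsilon=\epsilon_j$, $h_0=w(\nu/2)$ and $\delta=2\epsilon/(3\overline K\nu)$. On $[x-h_0,x+h_0]$ we have $\nu/2\le r'\le3\nu/2$. Therefore $[p^c,p^c+\delta]\subseteq S(\epsilon)$.

In terms of rates, $g\ge\nu(x-\mu)$ below $x$ and $g\ge x(\mu-x)/\overline K$ above it. So
$$|S(\epsilon)|\le\tfrac32\varrho(1+\overline K\overline p/x)\,\delta.$$
By (i.), $\delta\le|I_j|\le\kappa\delta/2$. In particular, some grid price $z$ lies in $[p^c+\delta/2,p^c+\delta]$.

Choose $c_*$ so small that $19\varrho\kappa\delta/2\le h_0/\overline K$. Then the probe is not truncated at $\underline p$, we have $\lambda(q_j)\le x+h_0$, and
$$18\varrho\delta\le p^c-q_j\le19\varrho\kappa\delta/2.$$
Consequently,
$$12\epsilon/\nu\le\lambda(q_j)-x\le\kappa'(x-\lambda(z)),\qquad q_j\lambda(q_j)\ge\Phi+6\epsilon.$$
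The mixed plan of $q_j$ and $z$ has average demand rate at most $x$ and average revenue rate at least $\Phi-\epsilon$. It therefore survives to round $j$. There,
$$\hat\lambda(q_j)\ge x+12\epsilon/\nu-\epsilon/\overline p\ge x,\qquad q_j\hat\lambda(q_j)\ge\Phi+5\epsilon>\hat V(b_{j+1})+3\epsilon.\qquad∎$$

**Proof of Lemma 4.** Conditional on the start of its round, each round-$i$ estimate averages at least $m_i$ independent Poisson variables with a common mean at most $M$. By Bernstein's inequality and the choice of $C_0$, it fails with probability at most
$$2e^{-cm_i\epsilon_i^2}\le2(2+\sqrt n\,\epsilon_i)^{-12}.$$
There are boundedly many estimates per round. The probability of a failure in phases $0,\dots,j$ is thus at most
$$C\sum_{i\le j}\frac{j-i+1}{n\epsilon_i^2}\le\frac C{n\epsilon_j^2}.$$

The eighth moment of an estimate's error is at most $Cm_i^{-4}\le C\epsilon_i^8$. By the Cauchy–Schwarz inequality, its fourth moment on the failure event is at most $C\epsilon_i^4(2+\sqrt n\,\epsilon_i)^{-6}$. By (A-10), round $i$ occurs in at most $C\log(2+\sqrt n\,\epsilon_i)$ phases. Bounding the maximum by the sum,
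$$\mathbb E(\sqrt n\,\zeta)^4\le C\sum_{i:\,\epsilon_i\ge c/\sqrt n}\frac{\log(2+\sqrt n\,\epsilon_i)}{(2+\sqrt n\,\epsilon_i)^2}\le C.\qquad∎$$

## References

Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M. and Rakhlin, A. (2013), 'Stochastic convex optimization with bandit feedback', *SIAM Journal on Optimization* **23**, 213–240.

Ao, R., Jiang, J. and Simchi-Levi, D. (2026), 'The value of information in resource-constrained pricing', arXiv:2603.24974.

Auer, P. and Ortner, R. (2010), 'UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem', *Periodica Mathematica Hungarica* **61**, 55–65.

Babaioff, M., Dughmi, S., Kleinberg, R. and Slivkins, A. (2015), 'Dynamic pricing with limited supply', *ACM Transactions on Economics and Computation* **3**; arXiv:1108.4142.

Besbes, O., Kanoria, Y. and Kumar, A. (2022), 'Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances', arXiv:2205.09078.

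Besbes, O. and Zeevi, A. (2009), 'Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms', *Operations Research* **57**, 1407–1420.

Broder, J. and Rusmevichientong, P. (2012), 'Dynamic pricing under a general parametric choice model', *Operations Research* **60**, 965–980.

Bu, J., Simchi-Levi, D. and Xu, Y. (2022), 'Online pricing with offline data: Phase transition and inverse square law', *Management Science* **68**; arXiv:1910.08693.

Chen, N. and Gallego, G. (2022), 'A primal-dual learning algorithm for personalized dynamic pricing with an inventory constraint', *Mathematics of Operations Research* **47**; arXiv:1812.09234.

Chen, Q., Jasin, S. and Duenyas, I. (2019), 'Nonparametric self-adjusting control for joint learning and optimization of multiproduct pricing with finite resource capacity', *Mathematics of Operations Research* **44**, 601–631.

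den Boer, A. V. and Zwart, B. (2015), 'Dynamic pricing and learning with finite inventories', *Operations Research* **63**, 965–978.

Gallego, G. and van Ryzin, G. (1994), 'Optimal dynamic pricing of inventories with stochastic demand over finite horizons', *Management Science* **40**, 999–1020.

Jasin, S. (2014), 'Reoptimization and self-adjusting price control for network revenue management', *Operations Research* **62**, 1168–1178.

Lai, T. L. and Robbins, H. (1979), 'Adaptive design and stochastic approximation', *Annals of Statistics* **7**, 1196–1221.

Lai, T. L. and Robbins, H. (1985), 'Asymptotically efficient adaptive allocation rules', *Advances in Applied Mathematics* **6**, 4–22.

Lei, Y., Jasin, S. and Sinha, A. (2014), 'Near-optimal bisection search for nonparametric dynamic pricing with inventory constraint', Ross School of Business Working Paper 1252.

Robbins, H. and Monro, S. (1951), 'A stochastic approximation method', *Ann. Math. Statist.* **22**, 400–407.

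Sankararaman, K. A. and Slivkins, A. (2021), 'Bandits with knapsacks beyond the worst case', *Advances in Neural Information Processing Systems* **34**.

Wang, Y. and Wang, H. (2022), 'Constant regret resolving heuristics for price-based revenue management', *Operations Research* **70**; arXiv:2009.02861.

Wang, Z., Deng, S. and Ye, Y. (2014), 'Close the gaps: A learning-while-doing algorithm for single-product revenue management problems', *Operations Research* **62**, 318–331.
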